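# The Hardest Multivariate Trend Under a Bound on Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trend with $p$ bands is observed at $n$ points with Gaussian errors of known covariance. The eigenvalues of its signal-to-noise matrix $W$ are at most $r$. To first order, the hardest such trend has $W=rI_p$. We ask whether this remains true at order $p/n$, when $p\to\infty$, $p/n\to0$, and $r^3p/n$ has a finite limit $\kappa$. It does if and only if $\kappa\le 27/4$. The minimax risk is then
$$\frac r{1+r}-\frac pn\,\frac{r^4}{(1+r)^3(1+2r)}+o(p/n).$$
For larger $\kappa$, the second term is multiplied by a constant less than one, given by a variational problem. In the same setting we find the minimax regret against the ideal affine shrinkage estimator. When $r(n/p)^{1/2}$ has a finite positive limit, the limiting spectrum that is hardest for regret is unique and has finitely many atoms. We determine exactly when it has two.

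*AMS classification:* 62H12, 62C20, 60B20

*Keywords and phrases:* deterministic trend, Pinsker bound, second-order minimax, least favorable spectrum, Efron-Morris estimator, free Fisher information.

**1. Introduction.** A minimax bound for multivariate trend rests on knowing which trend is hardest to estimate. This paper identifies that trend when the bands are numerous and risk is measured to second order.

We observe the $n\times p$ matrix $X=\Xi+Z$, where $\Xi$ is an unknown constant and the rows of $Z$ are independent $N_p(0,\Sigma)$ vectors. Throughout, $\Sigma$ is known and so may be taken to be $I_p$. With $|\cdot|$ the Frobenius norm, an estimator has loss $L_n=(np)^{-1}|\hat\Xi-\Xi|^2$ and risk $R_n(\hat\Xi,\Xi)=\mathrm EL_n$. Let $W=n^{-1}\Xi'\Xi$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and put
$$\tau(W)=p^{-1}\sum_j\frac{\lambda_j}{1+\lambda_j},\qquad \Theta(r)=\{\Xi:\lambda_1\le r\}.\tag{1.1}$$
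The ideal affine estimator $XW(I_p+W)^{-1}$ has risk $\tau(W)$. For fixed $p$, Beran [3] constructed a data-based version whose risk approaches $\tau(W)$ uniformly on $\Theta(r)$. The largest value of $\tau$ on this set is Pinsker's [18] constant $r/(1+r)$, reached only by the *flat* trends, those with $W=rI_p$.

A flat trend has one advantage that $\tau$ does not record: there are no principal axes to estimate. Lowering some eigenvalues reduces $\tau(W)$ but creates axes. Can it make the trend harder?

Write $\gamma=p/n$. We show that the flat trend is hardest, up to $o(\gamma)$, exactly when $\lim\gamma r^3\le27/4$. Just past this threshold, a small fraction of the eigenvalues jumps to the neighborhood of $r-(3\gamma r)^{1/2}$. We also ask how closely any estimator can approach $\tau(W)$ uniformly on $\Theta(r)$. The best possible excess risk is asymptotic to $\gamma$ for fixed $r$, and is a smaller multiple of $\gamma$ when $r$ is proportional to $\gamma^{1/2}$. In the latter case the hardest trend has, in the limit, only finitely many distinct eigenvalues.

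Three lines of earlier work are close. Matsuda [16] proved that the Efron-Morris [11] estimator has risk at most $\tau(W)+2(p+1)/n$ and conjectured that the factor 2 can be removed. In matrix denoising with proportional dimensions, Bun et al. [6], Troiani et al. [20], and Pourkamali, Barbier and Macris [19] studied optimal shrinkage for a *given* limiting spectrum. The functional $\Phi$ below appears in that literature, and our concern is the spectrum that is worst. For a bounded scalar mean, Ghosh [13] proved that the least favorable prior is discrete, Casella and Strawderman [8] found when it has two points, and Bickel [5] treated long intervals. Theorem 4.2 gives spectral counterparts of these three results.

Section 2 states the minimax bounds. Section 3 constructs an estimator that attains them. Section 4 describes the hardest trends, and Section 5 contains the remaining proofs.

**2. Second-Order Minimax Bounds.** Limits are taken as $n\to\infty$, with $p$ and $r>0$ depending on $n$.

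**Condition A.** *$p\to\infty$, $\gamma=p/n\to0$, and $\gamma r^3$ is bounded.*

We measure each eigenvalue by its distance below the bound:
$$\epsilon=[\gamma(1+2r)]^{1/2},\qquad x_j=(r-\lambda_j)/\epsilon,\qquad \mu_W=p^{-1}\sum_j\delta_{x_j},\qquad \bar x=p^{-1}\sum_jx_j.\tag{2.1}$$
For a probability measure $\mu$ on the line, let $\nu$ be its free convolution with the semicircle law on $[-2,2]$, and let $q$ be the density of $\nu$. Define
$$\Phi(\mu)=\frac{4\pi^2}3\int q^3 ,\tag{2.2}$$
Voiculescu's [21] free Fisher information of $\nu$. It is translation invariant, and $\Phi(\delta_0)=1$. For $\kappa>0$ and $a\ge0$, put $\theta=(8/\kappa)^{1/2}$ and
$$m(\kappa)=\min_{\mu\text{ on }[0,\infty)}\Big[\Phi(\mu)+\theta\int x\,d\mu\Big],\qquad \varphi(a)=\min_{\mu\text{ on }[0,2a]}\Phi(\mu).\tag{2.3}$$
By Lemma 5.1 these problems have unique, compactly supported minimizers $\mu_\kappa$ and $\mu^a$. Set $m(0)=1$, $\mu_0=\delta_0$, and $\varphi(\infty)=0$.

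The difficulty of a trend is measured by $B_n(W)$, the minimax risk over all trends whose signal-to-noise matrix has the same eigenvalues as $W$.

**Theorem 2.1.** *Suppose that Condition A holds and $\gamma r^3\to\kappa$. Then*
$$\inf_{\hat\Xi}\sup_{\Theta(r)}R_n(\hat\Xi,\Xi)=\frac r{1+r}-\gamma\,\frac{r^4\,m(\kappa)}{(1+r)^3(1+2r)}+o(\gamma).\tag{2.4}$$
*There are sequences of trends in $\Theta(r)$ for which $B_n(W)$ equals the right side. For every such sequence, $\mu_W\to\mu_\kappa$ weakly.*

**Theorem 2.2.** *Suppose that Condition A holds and $r\gamma^{-1/2}\to2a\in[0,\infty]$. Then*
$$\inf_{\hat\Xi}\sup_{\Theta(r)}\,[R_n(\hat\Xi,\Xi)-\tau(W)]=\gamma[1-\varphi(a)]+o(\gamma).\tag{2.5}$$
*If $a<\infty$, there are sequences of trends in $\Theta(r)$ for which $B_n(W)-\tau(W)$ equals the right side. For every such sequence, $\mu_W\to\mu^a$ weakly.*

We call these sequences *hardest for risk* and *hardest for regret*, respectively.

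**3. Adaptive Estimation.** Put
$$t=\frac1{1+r},\qquad c=\frac{1+r}{1+2r},\qquad e=2t-2t^2+t^3,\qquad\text{so that}\quad c-e=\frac{r^4}{(1+r)^3(1+2r)}.\tag{3.1}$$
Let $X=n^{1/2}\sum_iy_i\mathbf u_i\mathbf v_i'$ be the singular value decomposition, with $y_1>\dots>y_p$. We consider estimators of the form $n^{1/2}\sum_id_i\mathbf u_i\mathbf v_i'$. The Efron-Morris estimator $\hat\Xi_0$ has $d_i^0=y_i-\alpha/y_i$, where $\alpha=1-(p+1)/n$. For a smooth, compactly supported function $f$, the candidate estimator $\hat\Xi(f)$ has
$$d_i=d_i^0+(\gamma c)^{1/2}f(z_i),\qquad z_i=2(c/\gamma)^{1/2}[(1+r)^{1/2}-y_i].\tag{3.2}$$
Let $\hat\nu$ be the empirical distribution of the $z_i$. Let $\partial f(z,z')=[f(z)-f(z')]/(z-z')$, read as $f'(z)$ when $z=z'$. The loss of $\hat\Xi(f)$ minus that of $\hat\Xi_0$ is estimated by $\gamma c\,\hat Q(f)$, where
$$\hat Q(f)=\int f^2d\hat\nu-2\iint\partial f\,d\hat\nu\,d\hat\nu.\tag{3.3}$$
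Fix a sequence $f_1=0,f_2,\dots$ of such functions that is dense in $C_0(\mathbb R)$. Let $\hat\Xi_*$ be the candidate that minimizes $\hat Q(f_k)$ over $k\le k_n$. Here $k_n\to\infty$ slowly, as specified after Lemma 5.3. This estimator depends only on $X$ and $r$.

**Theorem 3.1.** *Suppose that Condition A holds, and consider any sequence of trends in $\Theta(r)$.*

(i) *$R_n(\hat\Xi_*,\Xi)\le\tau(W)+\gamma+o(\gamma)$.*

(ii) *If $\bar x$ is bounded and $\mu_W\to\mu$ weakly, then*
$$B_n(W)\le R_n(\hat\Xi_*,\Xi)\le\tau(W)+\gamma[e-c\,\Phi(\mu)]+o(\gamma).\tag{3.4}$$

(iii) *If, in addition, $\max_jx_j$ is bounded, then the three members of (3.4) differ by $o(\gamma)$.*

To deduce Theorem 2.1, write $t_j=(1+\lambda_j)^{-1}$. Since $t_j-t=\epsilon x_jt_jt$,
$$\frac r{1+r}-\tau(W)\ \ge\ \epsilon t^2\bar x=\gamma c\,\theta_n\bar x,\qquad \theta_n=\frac{(1+2r)^{3/2}}{\gamma^{1/2}(1+r)^3}.\tag{3.5}$$
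When the $x_j$ are bounded, the two sides agree up to a factor $1+o(1)$, because $\epsilon t\to0$. If $\kappa=0$, then $\theta_n\to\infty$. If $\kappa>0$, then $\theta_n\to\theta$ and $e\to0$. In both cases the right side of (2.4) equals $r/(1+r)+\gamma[e-c\,m(\kappa)]+o(\gamma)$.

Take any sequence in $\Theta(r)$. Along a subsequence on which $\bar x\to\infty$, part (i) and (3.5) put the risk of $\hat\Xi_*$ below $r/(1+r)$ by an unbounded multiple of $\gamma$. Otherwise we may assume that $\bar x$ is bounded and $\mu_W\to\mu$. By (ii) and (3.5), the risk is then at most
$$\frac r{1+r}+\gamma\{e-c[\Phi(\mu)+\theta_n\bar x]\}+o(\gamma).$$
The lower limit of $\Phi(\mu)+\theta_n\bar x$ is at least $m(\kappa)$, and is larger unless $\mu=\mu_\kappa$. This proves the upper bound and the last assertion. For the lower bound, apply (iii) with the $x_j$ equal to quantiles of $\mu_\kappa$. These define trends in $\Theta(r)$, because either $\kappa=0$ or $r/\epsilon\to\infty$.

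Theorem 2.2 for finite $a$ follows in the same way, since then $c\to1$, $e\to1$, and the $x_j$ range over $[0,r/\epsilon]$ with $r/\epsilon\to2a$. For $a=\infty$, part (i) is the upper bound. The lower bound follows by shrinking $\Theta(r)$, because $\varphi(a)\to0$ by (4.3) below.

Beran's estimator $\hat\Xi_B$ is $\hat\Xi_0$ with $\alpha$ replaced by 1, which changes the risk by $O(\gamma^2)$. By Lemma 5.2, both have risk $r/(1+r)+\gamma e+o(\gamma)$ at a flat trend. Neither attains (2.4).

**4. Least Favorable Trends.** The first theorem answers the question posed in the Introduction.

**Theorem 4.1.** *If $\kappa\le27/4$, then $\mu_\kappa=\delta_0$ and $m(\kappa)=1$. If $\kappa>27/4$, then $m(\kappa)<1$. Hence, under the hypotheses of Theorem 2.1, flat trends are hardest for risk if and only if $\kappa\le27/4$.*

*As $\kappa\downarrow27/4$, the mass of $\mu_\kappa$ at zero tends to one, and the rest of its support shrinks to the point $(3/2)^{1/2}$. For every $\kappa>0$,*
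$$\tfrac35(3\pi\theta)^{2/3}-2\theta\le m(\kappa)\le\tfrac35(3\pi\theta)^{2/3}.\tag{4.1}$$

To describe the trends that are hardest for regret, define for $0<a\le1$
$$T(a,x)=\frac1{2\pi}\int_1^\infty\frac{2s+1}{s^2(s-a^2+x^2)}\left[\frac{4a^2s(s-1)}{s-a^2}-1\right]_+^{1/2}ds.\tag{4.2}$$
The function $T(a,a)$ is continuous and strictly increasing, and it tends to 0 with $a$. The inequality $4s-1\ge3s$ gives $T(1,1)>1$. Thus $T(a,a)=1$ has a unique root $a_0\in(0,1)$. Numerical quadrature gives $a_0\approx0.864$.

**Theorem 4.2.** *Let $0<a<\infty$.*

(i) *The support of $\mu^a$ is finite. It contains $0$ and $2a$ and has at least $3a^2/\pi^2$ points.*

(ii) *$\mu^a=\frac12(\delta_0+\delta_{2a})$ if and only if $a\le a_0$.*

(iii) *The minimum satisfies*
$$\frac{\pi^2}{3(a+2)^2}\le\varphi(a)\le\frac{\pi^2}{3a^2}.\tag{4.3}$$

By uniqueness, $\mu^a$ is symmetric about $a$, so it has at least three atoms when $a>a_0$. For $r$ below about $1.73\,(p/n)^{1/2}$, a trend that is hardest for regret has no signal in half of its canonical bands and the largest permitted signal in the other half.

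**5. Argument Details.** We treat the functional $\Phi$ first, then Theorem 3.1, and then the results of Section 4.

*Free convolution.* For $\omega=u+iv$ with $v\ge0$, let
$$G(\omega)=\int\frac{d\mu(\xi)}{\omega-\xi},\qquad P(\omega)=\int\frac{d\mu(\xi)}{|\omega-\xi|^2},\qquad h(u)=\inf\{v>0:P(u+iv)\le1\}.$$
Thus $\operatorname{Im}G=-vP$ and $h\le1$. Moreover, $h(u)>0$ if and only if $P(u)>1$. We use the following results of Biane [4]. The function $h$ is continuous. The map $\psi(u)=u+ih(u)+G(u+ih(u))$ is an increasing homeomorphism of $\mathbb R$, and $\pi q(\psi(u))=h(u)$. The Cauchy transform $G_\nu$ of $\nu$ is continuous and bounded by 1 on the closed upper half-plane.

Put $J=2\operatorname{Re}G_\nu$ on $\mathbb R$. For smooth, compactly supported $f$,
$$\iint\partial f\,d\nu\,d\nu=\int fJ\,d\nu,\qquad\int J^2d\nu=\Phi(\mu).\tag{5.1}$$
These standard identities follow, respectively, from symmetrizing the principal value integral for $J$ and from taking imaginary parts in $\int_{\mathbb R}G_\nu^3=0$.

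Let $\Omega=\{\omega:0<v<h(u)\}$ and
$$H(x)=\frac8\pi\iint_\Omega\frac{v^2}{|\omega-x|^2}\,du\,dv.\tag{5.2}$$
The function $H$ is continuous, and $0<H\le4$. If $\mu$ has compact support, then $\Omega$ is bounded and $H$ has the continuous derivative
$$H'(x)=\frac{16}\pi\iint_\Omega\frac{v^2(u-x)}{|\omega-x|^4}\,du\,dv,\tag{5.3}$$
the integrand being dominated by $|\omega-x|^{-1}$.

**Lemma 5.1.** *The functional $\Phi$ is weakly continuous and strictly convex, and*
$$\Phi(\mu)=\frac8\pi\iint_{v>0}v^2[P(\omega)-1]_+\,du\,dv.\tag{5.4}$$
*Each problem in (2.3) has a unique minimizer, which has compact support. A measure is the minimizer if and only if $H(x)+\theta x$ attains its minimum over the permitted interval at every point of the support. In the second problem, $\theta=0$.*

*Proof.* Fix $v>0$, and let $(u_1,u_2)$ be a component of the bounded open set $E_v=\{u:P(u+iv)>1\}$. Integrate $G(1+G')\,d\omega$ from $u_1+iv$ to $u_2+iv$, once along the graph of $h$ and once along the horizontal segment. At both ends, $\operatorname{Im}G=-v$. If $D$ is the increment of $\operatorname{Re}G$ between the ends, comparison of imaginary parts gives
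$$\int_{\psi(u_1)}^{\psi(u_2)}\pi q=\int_{u_1}^{u_2}vP\,du+vD.$$
Also $\psi(u_2)-\psi(u_1)=u_2-u_1+D$. Eliminating $D$ and summing over components, we find
$$\int[\pi q-v]_+=\int[vP-v]_+\,du.\tag{5.5}$$
Integration against $(8/\pi)v\,dv$ yields (5.4).

The integrand in (5.4) is at most $v^2P\,1\{v<1\}$, whose integral is $\pi/2$ for every $\mu$. Weak continuity follows by generalized dominated convergence. Convexity holds because $P$ is linear in $\mu$. If $\Phi$ is affine between two measures, then their functions $P-1$ nowhere have opposite signs, so they have the same $h$. Above the graph of $h$, their functions $\operatorname{Im}G$ are bounded and harmonic with the same boundary values $-h$. The two measures therefore coincide.

Minimizers exist by tightness and lower semicontinuity. The set $\{P=1\}$ has zero area, so the derivative of $\Phi$ at $\mu$ toward $\mu'$ is $\int H\,d(\mu'-\mu)$. With convexity, this gives the criterion. In the first problem, the criterion and $0<H\le4$ confine the support to $[0,4/\theta]$. ∎

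*Gaussian bounds.* By orthogonal equivariance, we may take $W$ diagonal and $\Xi'=n^{1/2}(W^{1/2}\,|\,0)$. Let $Z_1$ be the first $p$ rows of $Z$ and $Z_2$ the others. Then
$$n^{-1}X'X=I_p+W+N,\qquad N=n^{-1/2}(W^{1/2}Z_1+Z_1'W^{1/2})+n^{-1}Z'Z-I_p.\tag{5.6}$$
Write $\|\cdot\|$ for the operator norm and $O_*$ for a bound that holds in $L^k$ for every finite $k$. The tail bounds for extreme singular values in [9, 10], together with $X'X\succeq Z_2'Z_2$, give
$$n^{-1/2}\|Z_1\|=O_*(\gamma^{1/2}),\qquad\|n^{-1}Z'Z-I_p\|=O_*(\gamma^{1/2}),\qquad y_p^{-1}=O_*(1).\tag{5.7}$$
Condition A is assumed in the next three lemmas.

**Lemma 5.2.** *Let $\beta_k=p^{-1}\sum_jt_j^k$. Uniformly on $\Theta(r)$,*
$$R_n(\hat\Xi_0,\Xi)=\tau(W)+\gamma[1-(1-\beta_1)(1-\beta_1+\beta_2)]+o(\gamma).$$
*The bracket is at most 1. If $\bar x$ is bounded, it equals $e+o(1)$.*

*Proof.* By [11], the risk is $1-\alpha^2\,\mathrm E\,p^{-1}\operatorname{tr}(n^{-1}X'X)^{-1}$. Put $M=I_p+W$ and $\tilde N=M^{-1/2}NM^{-1/2}$. Then $\mathrm E\tilde N=0$, $\|\tilde N\|=O_*(\gamma^{1/2})$, and $\|(I_p+\tilde N)^{-1}\|\le(1+r)y_p^{-2}$. In the identity
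$$\operatorname{tr}(n^{-1}X'X)^{-1}=\operatorname{tr}\,M^{-1}[I_p-\tilde N+\tilde N^2-\tilde N^3(I_p+\tilde N)^{-1}],$$
the last term thus contributes $O((1+r)\gamma^{3/2})=o(\gamma)$ to the risk. Since $\mathrm EN_{jk}^2=(1+\delta_{jk})(1+\lambda_j+\lambda_k)/n$,
$$\mathrm E\,p^{-1}\operatorname{tr}M^{-1}\tilde N^2=p^{-1}\sum_{j,k}t_j^2t_k\,\mathrm EN_{jk}^2=\gamma(\beta_1^2+\beta_2-\beta_1\beta_2)+O(n^{-1}).$$
The expansion follows from $\alpha^2=1-2\gamma+o(\gamma)$. Finally, $p^{-1}\sum_j|t_j-t|\le\epsilon t\bar x$, which tends to zero when $\bar x$ is bounded. ∎

Let $g_i=n^{-1/2}\mathbf u_i'\Xi\mathbf v_i$. The estimator with coefficients $d_i$ has loss $p^{-1}\sum_i(d_i-g_i)^2$ plus a term not involving the $d_i$. Define
$$w_i=\frac{g_i-d_i^0}{(\gamma c)^{1/2}}=\frac{\mathbf v_i'(\alpha I_p-n^{-1}X'Z)\mathbf v_i}{(\gamma c)^{1/2}y_i}.\tag{5.8}$$
For any function $f$, even a random one, the estimator (3.2) satisfies
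$$L_n(\hat\Xi(f))-L_n(\hat\Xi_0)=\gamma c\;p^{-1}\sum_i[f(z_i)^2-2f(z_i)w_i].\tag{5.9}$$

**Lemma 5.3.** *For each smooth, compactly supported $f$ there is a constant $C_f$ such that, for all $\Xi$ and all $\gamma\le1/C_f$,*
$$\mathrm E\Big|p^{-1}\sum_if(z_i)w_i-\iint\partial f\,d\hat\nu\,d\hat\nu\Big|\le C_f(p^{-1}+\gamma^{1/2}).$$

*Proof.* Let $\eta_i=(\gamma c)^{1/2}f(z_i)$ and $\Psi(X)=n^{1/2}\sum_i\eta_i\mathbf u_i\mathbf v_i'$. For small $\gamma$, $\eta_i$ vanishes unless $y_i\ge1/2$. By (5.8),
$$c\,p^{-1}\sum_if(z_i)w_i=p^{-2}\Big[(n-p-1)\sum_i\eta_i/y_i-\operatorname{tr}Z'\Psi\Big].\tag{5.10}$$
Differentiation of the singular value decomposition (see [7]) shows that the Jacobian $\nabla\Psi$ is symmetric, with the following eigenvalues:

- $-2c\,\partial f(z_i,z_j)$, for $i\le j$;
- $(\eta_i+\eta_j)/(y_i+y_j)$, for $i<j$;
- $\eta_i/y_i$, each repeated $n-p$ times.

Those of the first kind are bounded, and the others are $O(\gamma^{1/2})$. The second-order Stein identity [2] gives
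$$\mathrm E(\operatorname{tr}Z'\Psi-\operatorname{div}\Psi)^2=\mathrm E|\Psi|^2+\mathrm E\operatorname{tr}[(\nabla\Psi)^2]=O(p^2).$$
Now replace $\operatorname{tr}Z'\Psi$ in (5.10) by the sum of the listed eigenvalues, and use $c\ge1/2$. ∎

In defining $\hat\Xi_*$, we let $k_n\to\infty$ so slowly that $(p^{-1}+\gamma^{1/2})\sum_{k\le k_n}C_{f_k}\to0$.

**Lemma 5.4.** *Under the hypotheses of Theorem 3.1(ii), $\hat\nu\to\nu$ weakly in probability.*

*Proof.* We may assume that $t$ converges. Put $S_1=(2p)^{-1/2}(Z_1+Z_1')$ and $S_2=(np)^{-1/2}[Z_2'Z_2-(n-p)I_p]$. Then
$$N/\epsilon=(1+2r)^{-1/2}[(2r)^{1/2}S_1+S_2]+F.$$
Here $\mathrm E\,p^{-1}|F|^2=O(\gamma^{1/2}\bar x+\gamma)$, because $(r^{1/2}-\lambda_j^{1/2})^2\le\epsilon x_j$. By the Hoffman-Wielandt inequality, $F$ does not affect limiting spectra.

The matrices $S_1$ and $S_2$ are independent and orthogonally invariant. Their spectra tend to the semicircle law, by Wigner's theorem and by [1]. Limiting spectra of independently rotated summands combine by free convolution [17]. Hence the empirical distribution of the eigenvalues $z_i'=(1+r-y_i^2)/\epsilon$ of $\operatorname{diag}\{x_j\}-N/\epsilon$ tends to $\nu$. So does $\hat\nu$, since $z_i=2z_i'/[1+(1-\epsilon tz_i')^{1/2}]$ and $\epsilon t\to0$. ∎

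*Proof of Theorem 3.1.* By (5.9) and Lemma 5.3,
$$R_n(\hat\Xi_*,\Xi)=R_n(\hat\Xi_0,\Xi)+\gamma c\,\mathrm E\min_{k\le k_n}\hat Q(f_k)+o(\gamma).$$
Part (i) follows from $f_1=0$ and Lemma 5.2. In (ii), Lemma 5.4 and (5.1) give
$$\mathrm E\hat Q(f_k)\to\int(f_k-J)^2d\nu-\Phi(\mu),$$
whose infimum over $k$ is $-\Phi(\mu)$. With Lemma 5.2, this proves the second inequality in (3.4). The first holds because the risk of $\hat\Xi_*$ depends only on the eigenvalues of $W$.

For (iii), place the uniform prior on the trends having these eigenvalues. The Bayes estimator is equivariant, so its risk is constant on that set and equals $B_n(W)$. It is the gradient of the smooth, convex, orthogonally invariant function $X\mapsto\log\mathrm E_\Xi\exp(\operatorname{tr}X'\Xi)$. By Lewis [15], such a gradient has the singular vectors of $X$, and its coefficients are the partial derivatives of a convex symmetric function of the singular values. The Bayes coefficients therefore satisfy $d_1\ge\dots\ge d_p$.

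Since the $x_j$ are bounded and $\|N\|=O_*(\epsilon)$, we have $\max_i|y_i-(1+r)^{1/2}|=O_*(\gamma^{1/2})$. The event $y_p<(1+r)^{1/2}/2$ thus has probability smaller than any power of $\gamma$. By (5.7) and Condition A, $(1+r)^{1/2}/y_p=O_*(1)$. The numerator on the right of (5.8) is $O_*(\epsilon)$, uniformly in $i$. Consequently,
$$\max_i|w_i|=O_*(1),\qquad d_1^0-d_p^0=O_*(\gamma^{1/2}).\tag{5.11}$$

Clip the Bayes coefficients to the interval $[\min g_i,\max g_i]$. This preserves their order and cannot increase the loss. Write the clipped coefficients in the form (3.2). Both $d_i$ and $d_i^0$ are monotone in $i$. By (5.11), the random function $f$ can therefore be chosen with supremum norm and total variation bounded in probability.

By Lemmas 5.3 and 5.4 and (5.1), the signed measure $p^{-1}\sum_iw_i\delta_{z_i}$ converges in probability to $J\,d\nu$ on smooth, compactly supported test functions. Its absolute value is at most $\max_i|w_i|\,\hat\nu$, and $\nu$ has no atoms. Its distribution function, like that of $\hat\nu$, therefore converges uniformly in probability. Integration by parts gives
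$$p^{-1}\sum_i[f(z_i)^2-2f(z_i)w_i]=\int(f^2-2fJ)\,d\nu+o_P(1)\ge-\Phi(\mu)+o_P(1).$$
The left side is also at least $-\max_iw_i^2$, which is uniformly integrable. Taking expectations in (5.9), we obtain $B_n(W)\ge R_n(\hat\Xi_0,\Xi)-\gamma c\,\Phi(\mu)+o(\gamma)$. Lemma 5.2 completes the proof. ∎

*Proof of Theorem 4.1.* For $\mu=\delta_0$, the set $\Omega$ is the unit half-disc. In polar coordinates, (5.2) becomes
$$H_0(x)=4\int_0^1\frac{\varrho^3\,d\varrho}{\max(\varrho,|x|)^2}=\begin{cases}2-x^2,&|x|\le1,\\ x^{-2},&|x|\ge1.\end{cases}\tag{5.12}$$
The function $2-H_0$ is the optimal risk per spike known from low-rank denoising of square matrices [12]. By Lemma 5.1, $\delta_0$ is the minimizer if and only if
$$\theta\ge\max_{x>0}\frac{2-H_0(x)}x=(32/27)^{1/2},$$
the maximum being attained only at $x=(3/2)^{1/2}$. Since $\theta^2=8/\kappa$, this condition is $\kappa\le27/4$. The assertion about flat trends follows from Theorem 3.1(iii) with $\mu=\delta_0$.

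As $\kappa\downarrow27/4$, the measures $\mu_\kappa$ have uniformly bounded supports. Any weak limit is a minimizer for $\kappa=27/4$, and so is $\delta_0$. The indicator of $\Omega$ then converges almost everywhere to that of the half-disc, and $H\to H_0$, $H'\to H_0'$ uniformly. On $[0,\infty)$, the function $H_0(x)+(32/27)^{1/2}x$ is minimal only at $0$ and $(3/2)^{1/2}$, and its slope at $0$ is positive. The criterion in Lemma 5.1 now gives the assertions about the support and the mass at zero.

If $\mu$ has a density $\rho$, then $vP$ is the Poisson integral of $\pi\rho$. Jensen's inequality in (5.5) yields
$$\Phi(\mu)\le\frac{4\pi^2}3\int\rho^3.\tag{5.13}$$
Among densities on $[0,\infty)$, the convex functional $(4\pi^2/3)\int\rho^3+\theta\int x\rho$ is minimized by $\rho(x)=(2\pi)^{-1}[(3\pi\theta)^{2/3}-\theta x]_+^{1/2}$, with value $\frac35(3\pi\theta)^{2/3}$. This gives the upper bound in (4.1). It also gives the lower bound, because $q$ is supported in $[-2,\infty)$ and has the same mean as $\mu$. ∎

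*Proof of Theorem 4.2.* Translate the interval to $[-a,a]$. Part (iii) follows from (5.13) for the uniform density and from Hölder's inequality for $q$ on $[-a-2,a+2]$.

For (i), let $\mu$ be the minimizer. Let $H_*$ be the minimum of $H$ on $[-a,a]$, so that $H=H_*$ on the support of $\mu$. As in [13], we will deduce finiteness from analyticity. Analyticity of $H$ can fail where $h$ vanishes, so we first prove that
$$P(x)>1\quad\text{for every }x\in[-a,a].\tag{5.14}$$

Suppose that (5.14) fails at some point, and move the origin there. The probability measure $\Pi=[1-P(0)]\delta_0+\xi^{-2}\mu(d\xi)$ has, by partial fractions, the Cauchy transform
$$G_\Pi(\omega)=\omega^{-2}[\omega+G(\omega)-G(0)].\tag{5.15}$$
The harmonic function $-\arg G_\Pi$ takes values in $(0,\pi)$. It therefore has the Markov-Krein representation (see [14])
$$-\arg G_\Pi(\omega)=\int\chi(\xi)\frac v{|\omega-\xi|^2}\,d\xi,\qquad0\le\chi\le1.\tag{5.16}$$
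We compute $\int\chi H'$ in two ways.

Let $(u_1,u_2)$ be a component of $E_v$, and put $\omega_j=u_j+iv$. The bracket in (5.15) is real at $\omega_1$ and $\omega_2$. Since $P(iv)<1$, the numbers $u_1$ and $u_2$ are nonzero and have the same sign. Hence
$$\arg G_\Pi(\omega_2)-\arg G_\Pi(\omega_1)=2(\arg\omega_1-\arg\omega_2).$$
In terms of $A(\xi)=\int_{u_1}^{u_2}v|\omega-\xi|^{-2}du$, this says, by (5.16), that $\int\chi A'=2A(0)$. Sum over components and integrate against $(8/\pi)v\,dv$. Fubini's theorem applies because $\Omega$ has finite area. We obtain
$$\int\chi H'=2H(0).\tag{5.17}$$

On the other hand, let $K$ be the support of $\Pi$. Then $H=H_*$ on $K\setminus\{0\}$, so $H'=0$ almost everywhere on $K$. To the right of $K$ we have $\chi=0$. To the left we have $\chi=1$, and this half-line contributes $H(\min K)$. On a bounded component $(\ell,\ell')$ of the complement of $K$, the function $G_\Pi$ is real and decreasing. There $\chi$ is the indicator of $(\zeta,\ell')$ for some $\zeta\in[\ell,\ell']$, and the contribution is $H(\ell')-H(\zeta)\le H(\ell')-H_*$. Therefore
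$$\int\chi H'\le H_*+[H(\min K)-H_*]+\sum[H(\ell')-H_*]\le H(0).$$
The last step holds because $\min K$ and the various $\ell'$ are distinct points of $K$, and only the point $0$ can give a nonzero bracket. Since $H(0)>0$, this contradicts (5.17) and proves (5.14).

Return to the centered coordinates. By (5.14) and the monotonicity of $P$ on either side of $[-a,a]$, the set $\{h>0\}$ is a bounded open interval containing $[-a,a]$. Each point $x_0$ of it is the center of a half-disc, of some radius $\delta$, contained in $\Omega$. By (5.12) and scaling, this half-disc contributes $2\delta^2-(x-x_0)^2$ to $H(x)$ near $x_0$. The rest of $\Omega$ contributes an analytic function. Thus $H$ is analytic on the interval. It is not constant, because (5.3) is negative at the right endpoint. Hence $H=H_*$ at only finitely many points of $[-a,a]$, and $\mu$ has finite support.

Suppose that the largest atom is $a'<a$. For $x\ge a'$, reflection in the line $u=x$ maps the part of $\Omega$ to the right of that line into $\Omega$. Then $H'\le0$ on $[a',a]$ by (5.3). This forces $H=H_*$ on that interval, which is impossible. So $a$ is an atom, and likewise $-a$.

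If the atoms have masses $m_1,\dots,m_k$, then (5.4) and the inequality $[\sum b_j-1]_+\ge\sum[b_j-1]_+$ for $b_j\ge0$ give $\Phi(\mu)\ge\sum m_j^2\ge1/k$. By (4.3), $k\ge3a^2/\pi^2$. This completes (i).

For (ii), let $\mu=\frac12(\delta_{-a}+\delta_a)$. If $a\ge1$, then $P(0)\le1$, and $\mu$ is not the minimizer by (5.14). Let $a<1$. The upper boundary of $\Omega$ and its mirror image form a Jordan curve $\Gamma$ that encloses $[-a,a]$ and meets the imaginary axis at $\pm i(1-a^2)^{1/2}$. Green's theorem turns (5.2) into
$$H(x)=-\frac1{2\pi i}\oint_\Gamma\frac{(\omega-\bar\omega)^2}{\omega-x}\,d\omega,\qquad|x|\le a.\tag{5.18}$$
Put $w=\omega^2-a^2$. On $\Gamma$ we have $|w|^2=|\omega|^2+a^2$. Equivalently, $(2w\bar\omega-\omega)^2=\Delta$, where
$$\Delta=\omega^2+4a^2w(w+1)=4a^2(\omega^2-\zeta_1^2)(\omega^2+\zeta_2^2).$$
The signs of $\Delta$ at $\omega^2=a^2,\,0,\,a^2-1$ show that $0<\zeta_1<a$ and $\zeta_2>(1-a^2)^{1/2}$. Take $\sqrt\Delta=2a\omega(1-\zeta_1^2/\omega^2)^{1/2}(\omega^2+\zeta_2^2)^{1/2}$, with principal roots. At the rightmost point of $\Gamma$ we have $w>1$, so both $\sqrt\Delta$ and $2w\bar\omega-\omega$ are positive there. By continuity they agree on all of $\Gamma$. Thus
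$$(\omega-\bar\omega)^2=\frac{\omega^2(2w-1)^2+\Delta}{4w^2}-\frac{\omega(2w-1)\sqrt\Delta}{2w^2}.$$
Both terms are even in $\omega$. The first is rational, has its poles inside $\Gamma$, and is asymptotic to $\omega^2$. Hence (5.18) gives
$$\frac{H(x)-H(0)}{x^2}=-1+\frac1{2\pi i}\oint_\Gamma\frac{(2w-1)\sqrt\Delta}{2w^2(\omega^2-x^2)}\,d\omega.$$
The integrand is $O(|\omega|^{-2})$, so $\Gamma$ can be pushed out onto the cuts $\{iy:|y|\ge\zeta_2\}$. On their right banks $\sqrt\Delta$ is negative, and on their left banks it is positive. With $s=y^2+a^2$, we have $\Delta=4a^2s(s-1)-(s-a^2)$, and the last term becomes
$$\frac1\pi\int_{\zeta_2}^\infty\frac{(2s+1)\Delta^{1/2}}{s^2(y^2+x^2)}\,dy=T(a,x).$$
So $H(x)=H(0)-x^2+x^2T(a,x)$. By (4.2) this is a concave function of $x^2$, and its minimum over $|x|\le a$ is attained at $0$ or at $\pm a$. By Lemma 5.1, $\mu$ is the minimizer if and only if $H(a)\le H(0)$. This condition is $T(a,a)\le1$, that is, $a\le a_0$. ∎

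**6. Discussion.** Near a flat trend, difficulty has two variable parts. The first is Beran's $\tau(W)$, which grows with each eigenvalue. The second is $-\gamma c\,\Phi$, which is lowest when the eigenvalues coincide. The two compete when $r$ is of order $(n/p)^{1/3}$, and the flat trend ceases to be hardest at $r^3p/n=27/4$. In the regret problem the first part is subtracted, and the second alone selects a spectrum with finitely many atoms.

The lower bounds remain valid when $\Sigma$ is unknown, but our upper bounds require that it be known. We have not treated fixed $p$ or a positive limit of $p/n$. Nor have we shown that $\mu_\kappa$ has finite support for $\kappa>27/4$. The proof of (5.14) does not extend to that problem, because the eigenvalues that split off at $(3/2)^{1/2}$ lie outside the unit half-disc.
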